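# A Short Proof of Consistency for Optimal Balance with Latent Confounders

Claude

*Autonomous unpublished manuscript*

**Abstract.** Optimal balancing evaluates a policy from logged data when the confounders are seen only through proxies. The main theorem of Bennett and Kallus (2019) states that it is root-$n$ consistent. As printed, that theorem is false, because its hypotheses do not identify the policy value. Under the same hypotheses we prove that the root mean squared error is at most $\Delta+O(n^{-1/2})$, where $\Delta$ measures the failure of identification. When $\Delta=0$ this gives the claimed rate, and when $\Delta>0$ no estimator is consistent over the model. The proof solves one linear system and computes the variance of a sample mean. We also determine exactly when the rate holds for kernel classes.

## 1 Introduction

Logged decisions in medicine and education often depend on traits, such as health or ability, that the log records only with noise. Reweighting by the recorded covariates then leaves a bias. Bennett and Kallus (2019), henceforth BK, instead use a known latent variable model to choose weights that minimize the worst-case error over a class of outcome functions. Their Theorem 3 claims root-$n$ consistency. Its proof uses a minimax theorem, Lagrangian duality, McDiarmid's inequality, symmetrization and Rademacher contraction.

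That theorem cannot be proved exactly as printed. We give an example satisfying all of its hypotheses in which the estimate is always $0$ and the policy value is $1$. What is missing is identification of the policy value, which BK obtain from an incorrect lemma.

In this paper we prove the theorem whenever the value is identified, and we show that this condition is necessary. The proof uses none of the tools listed above. BK's assumptions force the function class to be finite dimensional, so a linear system yields one weight function that balances the whole class in the population. The optimal weights do at least as well as this function, whose sample imbalance is just an iid average. The argument drops three of BK's ten assumptions and strengthens their $O_p$ conclusion to a mean squared error bound for every $n$. The whole proof is in Appendices A.2 and A.3. Our other results show that it is sharp and extend it to kernels.

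## 2 Problem

### 2.1 Setting and Assumptions

A unit has a latent confounder $Z\in\mathcal Z\subseteq\mathbb R^p$, a proxy $X$, a treatment $T\in\{1,\dots,m\}$, and potential outcomes $Y(1),\dots,Y(m)$. We observe $n$ iid copies of $(S,Y)$, where $S=(X,T)$ and $Y=Y(T)$. The law of $Z$ given $S$ is known. Put $\mu_t(z)=\mathbb E[Y(t)\mid Z=z]$ and $e_t(z)=P(T=t\mid Z=z)$. We write $|\cdot|$ for Euclidean and Hilbert norms, and $\|U\|_2=(\mathbb E|U|^2)^{1/2}$.

Let $\mathcal F$ be a class of measurable functions $f=(f_1,\dots,f_m)$ on $\mathcal Z$. BK's assumptions, numbered as in their arXiv version, are the following.

1. **Latent ignorability.** $Y(t)$ is independent of $S$ given $Z$.
2. **Overlap.** $\mathbb E[e_t(Z)^{-2}]<\infty$.
3. **Variance.** $\mathbb V[Y(t)\mid S]\le\sigma^2$.
4. **Norm.** $\operatorname{span}\mathcal F$ carries a norm, built from norms on its $m$ coordinates.
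5. **Symmetry.** $\lambda\mathcal F\subseteq\mathcal F$ for $|\lambda|\le1$.
6. **Compactness.** $\mathcal F$ is compact and convex.
7. **Square integrability.** The coordinate norms dominate the $L^2$ norm.
8. **Interior.** $\mathcal F$ contains a closed ball of $\operatorname{span}\mathcal F$ with center $0$ and positive radius.
9. **Boundedness.** $b=\sup_{f\in\mathcal F,\,t,\,z}|f_t(z)|<\infty$.
10. **Complexity.** Each coordinate class has Rademacher complexity $o(1)$.

Compactness refers to the norm of Assumption 4, as in BK's Appendices A.5 and A.6. We take $\sigma>0$. Our upper bounds also hold for $\sigma=0$, with any measurable choice of the minimizer defined below.

### 2.2 The Policy Evaluation Task

A policy $\pi$ chooses treatment $t$ with probability $\pi_t(X)$ and has value $\tau=\mathbb E\sum_t\pi_t(X)Y(t)$. For bounded $f$ define

$$
Af(S)=\mathbb E[f_T(Z)\mid S],\qquad Cf(S)=\sum_t\pi_t(X)\,\mathbb E[f_t(Z)\mid S],\qquad Lf=\mathbb E[Cf(S)].
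$$

By the *design* we mean the law of $(Z,X,T)$ together with $\pi$, $\mathcal F$ and $\sigma$. Given a design, a conditional law for the potential outcomes is *admissible* if Assumptions 1 and 3 hold and $\mu\in\mathcal F$. For any such law, iterated expectations give

$$
\mathbb E[Y\mid S]=A\mu(S),\qquad \mathbb V[Y\mid S]\le\sigma^2,\qquad \tau=L\mu. \tag{1}
$$

In this notation BK's objective is

$$
J(W,f)=B(W,f)^2+\frac{2\sigma^2}{n^2}|W|^2,\qquad B(W,f)=\frac1n\sum_{i=1}^n\big(W_i\,Af(S_i)-Cf(S_i)\big),
$$

and their estimator is

$$
\hat\tau=\frac1n\sum_{i=1}^nW_i^*Y_i,\qquad W^*=\operatorname*{arg\,min}_{W\in\mathbb R^n}\ \sup_{f\in\mathcal F}J(W,f).
$$

The minimizer exists and is unique by strong convexity. BK's Theorem 3 claims that Assumptions 1–10 and $\mu\in\mathcal F$ imply $\hat\tau=\tau+O_p(n^{-1/2})$.

### 2.3 Related Work

Comparing optimal weights with a fixed weight function is an established technique when there is no hidden confounding. It appears in Kallus (2016, 2018) and is explained by Hirshberg, Maleki and Zubizarreta (2019, §1.1), with inverse propensity weights as the comparator. Hirshberg and Wager (2021) use a Riesz representer on the span of the class. We borrow this comparison. Those analyses start from assumptions that supply a comparator, whereas here it has to be constructed. In place of empirical process bounds we use the second moment calculation familiar from kernel mean embeddings (Gretton et al., 2012).

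The closest later work is Bennett, Kallus, Li and Mousavi (2021), on Markov decision processes. They observe that bias cannot be controlled at a nonzero $f$ with $Af=0$, and they exclude such functions by assumption. They also impose a bracketing entropy condition. Our condition $\Delta=0$ is weaker than their exclusion. We know of no earlier explicit counterexample to BK's theorem.

Finally, $\Delta$ is the value at zero of the modulus of continuity of Donoho (1994). A similar irreducible bias arises when overlap fails (Bruns-Smith and Feller, 2022). The need for a square integrable representer in root-$n$ estimation goes back to van der Vaart (1991) and, for instrumental variables, Severini and Tripathi (2012). Our lower bounds use Le Cam's two-point method.

## 3 Analysis of the Balancing Objective

### 3.1 Infeasibility Without Identification

**Example 1 (Counterexample to the printed theorem).** Let $m=2$ and $\pi_1\equiv1$. Let $Z$ be uniform on $[-1,1]$, and let $X=|Z|+\varepsilon$ with independent standard normal $\varepsilon$. Set

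$$
P(T=1\mid Z,X)=\begin{cases}3/4,&Z>0,\\1/4,&Z\le0,\end{cases}
\qquad
h(z)=\begin{cases}-1,&z>0,\\3,&z\le0.\end{cases}
$$

Take $Y(1)=h(Z)$, $Y(2)=0$, $\sigma=3$, and $\mathcal F=\{(\lambda h,0):|\lambda|\le1\}$ with the $L^2$ norm. This class is a bounded segment containing $\mu$, with Rademacher complexity at most $3/\sqrt n$. All ten assumptions hold.

The pair $(\operatorname{sign}Z,T)$ is independent of $X$, so

$$
\mathbb E[h(Z)\mid X,T=1]=-\tfrac34+\tfrac34=0,\qquad \mathbb E[h(Z)\mid X,T=2]=-\tfrac14+\tfrac94=2. \tag{2}
$$

Thus $Af=0$ for all $f\in\mathcal F$, and $B(W,f)$ does not depend on $W$. It follows that $W^*=0$ and $\hat\tau=0$ for every $n$. But $\tau=\mathbb E h(Z)=1$.

The error lies in BK's Lemma 2, which would bound the second quantity in (2) by a multiple of the square root of the first. Its proof replaces a density ratio by an upper bound inside an integral against $\mu_t$, a step that fails when $\mu_t$ changes sign. BK use that lemma to discard the functions with $Af=0$. The next definition measures their effect.

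**Definition 1 (Identification gap).** $\Delta=\sup\{|Lf|:f\in\mathcal F,\ Af=0\text{ a.s.}\}$.

**Theorem 1.** *Suppose Assumptions 5 and 9 hold and $\Delta>0$. Then two admissible laws have the same distribution of $(S,Y)$ and different policy values, so no estimator is consistent under both. If also $\sigma\ge b$, every estimator has worst-case root mean squared error at least $\Delta$, for every $n$.*

The proof is in Appendix A.1. Any correct version of BK's theorem therefore needs hypotheses on the design that imply $\Delta=0$.

### 3.2 Bounding the Adversarial Error

Our upper bound holds for any class that is linear in a bounded feature vector.

**Definition 2 (Bounded features).** $\mathcal F$ has *features bounded by $\kappa$* if there are a separable Hilbert space $H$ and measurable maps $\Phi_t:\mathcal Z\to H$ with $|\Phi_t|\le\kappa$ such that every member of $\mathcal F$ has the form

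$$
f^\theta_t(z)=\langle\theta,\Phi_t(z)\rangle,\qquad|\theta|\le1.
$$

For the main theorem only $H=\mathbb R^d$ is needed.

**Definition 3 (Population imbalance).** For a square integrable function $w=w(S)$, let

$$
\delta(w)=\sup_{f\in\mathcal F}\big|\mathbb E[w\,Af]-Lf\big|.
$$

**Lemma 1.** *Let $\mathcal F$ have features bounded by $\kappa$. For every admissible law, every square integrable $w$, and every $n$,*

$$
\|\hat\tau-\tau\|_2\le\delta(w)+\frac{(\kappa+\sqrt2\,\sigma)\|w\|_2+2\kappa}{\sqrt n}.
$$

The proof is in Appendix A.2. The function $w$ enters only the analysis, and the estimator does not need to know it.

### 3.3 Consistency of the Optimal Weights

BK's assumptions supply both the features and a suitable $w$.

**Lemma 2.** *Under Assumptions 4, 5, 6, 8 and 9, $\mathcal F$ has bounded features in some $\mathbb R^d$, and there is a bounded $w$ with $\delta(w)=\Delta$.*

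The proof is in Appendix A.3. We can now state the main result.

**Theorem 2 (Corrected form of BK's Theorem 3).** *Suppose Assumptions 1, 3, 4, 5, 6, 8 and 9 hold and $\mu\in\mathcal F$. There is a constant $M$, depending only on the design, such that for every $n$,*

$$
\|\hat\tau-\tau\|_2\le\Delta+\frac M{\sqrt n}.
$$

*In particular, $\hat\tau=\tau+O_p(n^{-1/2})$ under every admissible law if and only if $\Delta=0$.*

*Proof.* Insert the $w$ of Lemma 2 into Lemma 1. If $\Delta=0$, Markov's inequality gives the $O_p$ statement. If $\Delta>0$, Theorem 1 rules it out. ∎

Assumption 6 cannot be read more weakly. If $\mathcal F$ is only required to be compact in $L^2$, the root-$n$ claim fails even in a randomized trial with $\Delta=0$. Appendix B.3 gives an example.

## 4 Optimal Kernel Balancing

### 4.1 Kernel Function Class

Let $K$ be a continuous positive semidefinite kernel on $\mathcal Z$ with $0<\kappa^2=\sup_zK(z,z)<\infty$, and let $H_K$ be its reproducing kernel Hilbert space. BK's algorithm uses the unit ball $\mathcal F^K$ of $H=H_K^m$.

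When $H_K$ is infinite dimensional, this ball is not norm compact, contrary to BK's Theorem 4. It does have features bounded by $\kappa$: let $\Phi_t(z)$ have $K(z,\cdot)$ in coordinate $t$ and zero elsewhere, so that $f^\theta=\theta$. Lemma 1 therefore still applies.

**Theorem 3.** *Let $\mathcal F=\mathcal F^K$. Under every admissible law, $\limsup_n\|\hat\tau-\tau\|_2\le\Delta$. Moreover, the following are equivalent:*

- *(i) Some square integrable $w$ has $\delta(w)=0$.*
- *(ii) There is an $M$ with $\|\hat\tau-\tau\|_2\le M/\sqrt n$ for all $n$ and all admissible laws.*
- *(iii) Some sequence of estimators has error $O_p(n^{-1/2})$ under each admissible law.*

The proof is in Appendix A.4. Thus kernel balancing attains the root-$n$ rate over its model whenever any method does.

### 4.2 Examples

Condition (i) holds for the law of $(Z,X,T)$ in BK's simulations. The weight below adapts the measurement error corrections of McCaffrey, Lockwood and Setodji (2013).

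**Example 2 (Softmax treatment and Gaussian proxies).** Let $Z\sim N(0,1)$ and $X=\alpha Z+\alpha_0+\varepsilon$, with $\alpha\ne0$ and independent $\varepsilon\sim N(0,vI)$. Suppose $P(T=t\mid Z,X)\propto\exp(\beta_tZ+\beta_{0t})$. Put $u_{st}=(\beta_s-\beta_t)\alpha/|\alpha|^2$. Then

$$
w(x,t)=\sum_{s=1}^m\exp\!\Big(\beta_{0s}-\beta_{0t}+\langle u_{st},x-\alpha_0\rangle-\tfrac v2|u_{st}|^2\Big)\,\pi_t(x-vu_{st})
$$

is square integrable and satisfies $\mathbb E[w\,Af]=Lf$ for every bounded $f$.

In infinite dimensions, however, identification alone does not give the rate.

**Example 3 (Identification without the root-$n$ rate).** In the design of Example 1, replace the proxy by $X=Z+\varepsilon$ and the class by $\mathcal F^K$ for a Gaussian kernel. Then $\Delta=0$ but (i) fails. So $\hat\tau$ is consistent, yet no estimator is root-$n$ consistent under all admissible laws.

Both examples are verified in Appendix B.

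## 5 Conclusion

Under BK's assumptions, optimal balancing is root-$n$ consistent exactly when the policy value is identified, and the proof needs only linear algebra and second moments. For kernel classes the same bound applies, and the rate holds exactly when a square integrable balancing function exists. Like BK, we have treated the latent model as known and its conditional expectations as exact. Errors in these inputs would need a separate analysis.

## References

- A. Bennett and N. Kallus (2019). Policy evaluation with latent confounders via optimal balance. *NeurIPS*. arXiv:1908.01920.
- A. Bennett, N. Kallus, L. Li and A. Mousavi (2021). Off-policy evaluation in infinite-horizon reinforcement learning with latent confounders. *AISTATS*. arXiv:2007.13893.
- D. Bruns-Smith and A. Feller (2022). Outcome assumptions and duality theory for balancing weights. arXiv:2203.09557.
- D. Donoho (1994). Statistical estimation and optimal recovery. *Annals of Statistics* 22.
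- A. Gretton, K. Borgwardt, M. Rasch, B. Schölkopf and A. Smola (2012). A kernel two-sample test. *Journal of Machine Learning Research* 13.
- D. Hirshberg, A. Maleki and J. Zubizarreta (2019). Minimax linear estimation of the retargeted mean. arXiv:1901.10296, January 2019 version.
- D. Hirshberg and S. Wager (2021). Augmented minimax linear estimation. *Annals of Statistics* 49. arXiv:1712.00038.
- N. Kallus (2016). Generalized optimal matching methods for causal inference. arXiv:1612.08321.
- N. Kallus (2018). Balanced policy evaluation and learning. *NeurIPS*. arXiv:1705.07384.
- D. McCaffrey, J. Lockwood and C. Setodji (2013). Inverse probability weighting with error-prone covariates. *Biometrika* 100, 671–680.
- T. Severini and G. Tripathi (2012). Efficiency bounds for estimating linear functionals of nonparametric regression models with endogenous regressors. *Journal of Econometrics* 170, 491–498.
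- A. van der Vaart (1991). On differentiable functionals. *Annals of Statistics* 19.

## A Omitted Proofs

### A.1 Proof of Theorem 1

For $f\in\mathcal F$ bounded by $\sigma$, define a law $P_f$ as follows. Given $(Z,X,T)$, the potential outcomes are independent, and $Y(t)=\pm\sigma$ with probabilities $(1\pm f_t(Z)/\sigma)/2$. This law is admissible, has $\mu=f$, and satisfies

$$
P_f(Y=\pm\sigma\mid S)=\tfrac12\big(1\pm Af(S)/\sigma\big). \tag{3}
$$

Choose $f\in\mathcal F$ with $Af=0$ and $Lf\ne0$, and shrink it if necessary so that it is bounded by $\sigma$. By (3), the data have the same distribution under $P_f$ and $P_{-f}$, while the policy values are $\pm Lf$.

By the triangle inequality, any estimator has root mean squared error at least $|Lf|$ under one of these two laws. If $\sigma\ge b$, no shrinking is needed, and the supremum over $f$ gives $\Delta$. ∎

### A.2 Proof of Lemma 1

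Let $\bar\tau=\frac1n\sum_iC\mu(S_i)$. Its terms are iid, have mean $\tau$, and are bounded by $\kappa$. Hence $\|\bar\tau-\tau\|_2\le\kappa/\sqrt n$.

By (1), given $S_{1:n}$, the difference $\hat\tau-\bar\tau$ has mean $B(W^*,\mu)$ and variance at most $\sigma^2|W^*|^2/n^2$. Put $W_i=w(S_i)$. Since $\mu\in\mathcal F$ and $W^*$ is optimal,

$$
\mathbb E[(\hat\tau-\bar\tau)^2\mid S_{1:n}]\le J(W^*,\mu)\le\sup_{f\in\mathcal F}J(W,f). \tag{4}
$$

Define two vectors, each of length at most $\kappa$, by

$$
a(S)=\mathbb E[\Phi_T(Z)\mid S],\qquad c(S)=\sum_t\pi_t(X)\,\mathbb E[\Phi_t(Z)\mid S]. \tag{5}
$$

Then $Af^\theta=\langle\theta,a\rangle$ and $Cf^\theta=\langle\theta,c\rangle$. So $B(W,f^\theta)=\langle\theta,\bar\xi\rangle$, where $\bar\xi$ is the average of the iid vectors $\xi_i=w(S_i)a(S_i)-c(S_i)$. For $f^\theta\in\mathcal F$ we have $|\langle\theta,\mathbb E\bar\xi\rangle|\le\delta(w)$ by Definition 3. As $|\theta|\le1$, it follows that

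$$
\sup_{f\in\mathcal F}J(W,f)^{1/2}\le\delta(w)+|\bar\xi-\mathbb E\bar\xi|+\frac{\sqrt2\,\sigma}{n}|W|. \tag{6}
$$

Because the sample is iid,

$$
\mathbb E|\bar\xi-\mathbb E\bar\xi|^2\le\frac{\mathbb E|\xi_1|^2}{n}\le\frac{\kappa^2(\|w\|_2+1)^2}{n},\qquad \mathbb E|W|^2=n\|w\|_2^2.
$$

Taking $L^2$ norms in (6) and using (4) gives

$$
\|\hat\tau-\bar\tau\|_2\le\delta(w)+\frac{\kappa(\|w\|_2+1)+\sqrt2\,\sigma\|w\|_2}{\sqrt n}.
$$

Adding the bound on $\|\bar\tau-\tau\|_2$ completes the proof. ∎

### A.3 Proof of Lemma 2

By Assumptions 6 and 8, a closed ball of positive radius in $\operatorname{span}\mathcal F$ is compact. A normed space with this property is finite dimensional (F. Riesz's theorem). Choose a basis $g^1,\dots,g^d$, scaled so that the compact set $\Theta$ of coordinate vectors of $\mathcal F$ lies in the Euclidean unit ball. Each $g^j$ is bounded by Assumption 9. So $\Phi_t=(g^1_t,\dots,g^d_t)$ gives bounded features.

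With $a$ and $c$ as in (5), put $G=\mathbb E[aa^\top]$ and $\ell=\mathbb Ec$. Then $Lf^\theta=\langle\theta,\ell\rangle$. Also $\theta^\top G\theta=\|Af^\theta\|_2^2$, so $Af^\theta=0$ a.s. exactly when $\theta\in\ker G$.

Suppose first that $\Delta=0$. Since $\Theta$ is a neighborhood of $0$, the vector $\ell$ is orthogonal to $\ker G$. As $G$ is symmetric, $Gv=\ell$ has a solution. The bounded function $w=\langle v,a\rangle$ then satisfies

$$
\mathbb E[w\,Af^\theta]=\langle\theta,Gv\rangle=Lf^\theta,
$$

so $\delta(w)=0$.

For general $\Delta$, Assumptions 5, 6 and 8 make $\Theta$ the unit ball of a norm. With respect to it, the restriction of $\langle\cdot,\ell\rangle$ to $\ker G$ has norm $\Delta$. By the Hahn–Banach theorem, this restriction extends to a functional $\langle\cdot,r\rangle$ on $\mathbb R^d$ of the same norm. Now $\ell-r$ is orthogonal to $\ker G$, so we can solve $Gv=\ell-r$. Then $w=\langle v,a\rangle$ has $\delta(w)=\sup_{\theta\in\Theta}|\langle\theta,r\rangle|=\Delta$. ∎

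### A.4 Proof of Theorem 3

Use (5) and put $\ell=\mathbb Ec$, so that $\delta(w)=|\mathbb E[wa]-\ell|$. The subspace $\{\mathbb E[wa]:\|w\|_2<\infty\}$ has orthogonal complement $N=\{f\in H:Af=0\text{ a.s.}\}$. Hence $\inf_w\delta(w)$ is the length of the projection of $\ell$ onto $N$, which is $\Delta$. Lemma 1 now gives the first assertion.

Lemma 1 also shows that (i) implies (ii), and Markov's inequality shows that (ii) implies (iii).

Suppose (iii) holds for estimators $\tilde\tau_n$. Let $D$ be the closed ball about $0$ in $H$ of radius $\min\{1,\sigma/(2\kappa)\}$. Its members are bounded by $\sigma/2$, so the laws $P_f$ of Appendix A.1 are defined for $f\in D$. By (iii), $D$ is the union over integers $k\ge1$ of

$$
D_k=\big\{f\in D:\ P_f(\sqrt n\,|\tilde\tau_n-Lf|>k)\le\tfrac14\text{ for all }n\big\}.
$$

By (3), the probability here is the expectation under $P_0$ of

$$
\mathbf 1\{\sqrt n\,|\tilde\tau_n-Lf|>k\}\prod_{i=1}^n\big(1+Y_i\,Af(S_i)/\sigma^2\big).
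$$

This expression is nonnegative and lower semicontinuous in $f$, so Fatou's lemma shows that $D_k$ is closed. By Baire's theorem, some $D_k$ has nonempty interior in $D$. It therefore contains a closed ball of $H$, say with center $g$ and radius $\epsilon>0$.

Fix $h\in H$ with $|h|=\epsilon$, and note that $\|Ah\|_2\le\kappa\epsilon\le\sigma/2$. By (3), the chi-squared divergence of one observation under $P_{g+h}$ from one under $P_g$ is

$$
\mathbb E\frac{(Ah)^2}{\sigma^2-(Ag)^2}\le\frac{4\|Ah\|_2^2}{3\sigma^2}.
$$

Whenever $n\|Ah\|_2^2\le\sigma^2/4$, the divergence for $n$ observations is thus at most $e^{1/3}-1<1$. The total variation distance, being at most half its square root, is then below $1/2$.

The events $\{\sqrt n|\tilde\tau_n-Lg|\le k\}$ and $\{\sqrt n|\tilde\tau_n-L(g+h)|\le k\}$ consequently have $P_g$-probabilities at least $3/4$ and more than $1/4$, respectively. They must intersect, so $|Lh|\le2k/\sqrt n$.

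Take $n=\lfloor\sigma^2/(4\|Ah\|_2^2)\rfloor\ge\sigma^2/(8\|Ah\|_2^2)$, or let $n\to\infty$ if $Ah=0$. This gives

$$
|Lh|\le(6k/\sigma)\,\|Ah\|_2,
$$

which extends to all $h\in H$ by homogeneity. So $Ah\mapsto Lh$ is a well-defined bounded linear functional on a subspace of $L^2(S)$. The Riesz representation theorem, applied on the closure of that subspace, gives a $w$ with $\mathbb E[w\,Ah]=Lh$ for all $h$. This is (i). ∎

## B Details of the Examples

### B.1 Example 2

For bounded $q$, completing the square gives

$$
\mathbb E\big[e^{\langle u,\varepsilon\rangle-v|u|^2/2}q(\varepsilon-vu)\big]=\mathbb E q(\varepsilon).
$$

Since $\langle u_{st},\alpha\rangle=\beta_s-\beta_t$, it follows that

$$
\mathbb E[w(X,t)\mid Z]=\sum_se^{(\beta_s-\beta_t)Z+\beta_{0s}-\beta_{0t}}\,\mathbb E[\pi_t(X)\mid Z]=\frac{\mathbb E[\pi_t(X)\mid Z]}{e_t(Z)}.
$$

As $T$ and $X$ are independent given $Z$,

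$$
\mathbb E[w\,Af]=\sum_t\mathbb E[e_t(Z)\,w(X,t)f_t(Z)]=Lf.
$$

Finally, $w$ is square integrable because $X$ is Gaussian.

### B.2 Example 3

We use the following fact twice. If the convolution of an integrable function with a Gaussian vanishes on an interval, then the function is zero a.e. Indeed, the convolution is analytic and so vanishes everywhere, and the Fourier transform of a Gaussian has no zeros.

Let $\phi$ be the standard normal density. If $Af=0$, then $\int_{-1}^1e_1(z)f_1(z)\phi(x-z)\,dz=0$ for all $x$. Hence $f_1=0$ a.e. and $Lf=0$. This proves $\Delta=0$.

Now suppose that a square integrable $w$ has $\delta(w)=0$, and put $u(z)=\int w(x,1)\phi(x-z)\,dx$. Since $e_1\ge1/4$, this integral converges absolutely for almost every $z\in[-1,1]$, and $u$ is integrable there. Testing against $f=(K(z_0,\cdot),0)$ gives

$$
\int_{-1}^1\big(e_1(z)u(z)-1\big)K(z_0,z)\,dz=0\qquad\text{for all }z_0\in[-1,1].
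$$

Hence $u=1/e_1$ a.e.

Choose points $z_-<0<z_+$ of absolute convergence. For $z$ between them, $e^{xz}\le e^{xz_-}+e^{xz_+}$, so dominated convergence makes $u$ continuous at $0$. But $1/e_1$ jumps from $4$ to $4/3$ there, a contradiction.

### B.3 Compactness in $L^2$ Is Not Enough

Let $Z$ be uniform on $(0,1]$, let $X=\lfloor Z^{-8}\rfloor$, and let $T$ be an independent fair coin on $\{1,2\}$. Take $\pi_1\equiv1$, $Y(1)=1$, $Y(2)=0$ and $\sigma=1$. Give the supremum norm to

$$
\mathcal F=\{(g(\lfloor z^{-8}\rfloor),0):|g|\le1\}.
$$

A diagonal argument and dominated convergence show that $\mathcal F$ is compact in $L^2$. With $p_k=P(X=k)\le k^{-9/8}$, its Rademacher complexity is at most $\sum_k\min\{p_k,\sqrt{p_k/n}\}$, which tends to zero. The remaining assumptions are immediate. The function $w=2\cdot\mathbf 1\{T=1\}$ has $\delta(w)=0$, so $\Delta=0$.

Let $N_k$ count the units with $X_i=k$, and let $V_k$ be the total weight of those among them with $T_i=1$. Then

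$$
\sup_{f\in\mathcal F}|B(W,f)|=\frac1n\sum_k|V_k-N_k|.
$$

At the optimum $V_k\le N_k$, since otherwise shrinking the weights in cell $k$ would lower both terms of the objective. Therefore $\tau-\hat\tau=\frac1n\sum_k(N_k-V_k)$ is at least the fraction of units that have $T_i=2$ and are alone in their cell.

The number of units with $T_i=2$ and $X_i\ge n^2$ is binomial with mean $n^{3/4}/2$. The probability that two units share a cell $k\ge n^2$ is at most $n^2\sup_{k\ge n^2}p_k\le n^{-1/4}$. Hence $\tau-\hat\tau\ge n^{-1/4}/4$ with probability tending to one.
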